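\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\bbA{\mathbb A}
\newcommand\NC{{\rm NC}}
\newcommand\CO{{\rm C}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf
Why is there exactly one equilibrium?:\\ A Projection Proof for Scalar Linear Quadratic\\ Mixed Individual Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a mixed individual mean field game, each agent accounts for a fraction of her effect on the population. Dayan{\i}kl{\i} and Lauri\`ere introduced a scalar linear quadratic game of this kind and gave an existence and uniqueness theorem under a sign condition. We prove the theorem, without that condition, by a single orthogonal projection. We assume a positive control cost, nonnegative state costs and a square integrable initial state. The proof uses no maximum principle, backward equation, Riccati equation or fixed point theorem. We also treat their mixed population model. An example shows that its existence theorem fails with the matrix inequality as printed. Once two blocks of that inequality are corrected, a short argument gives both existence and uniqueness.
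\end{abstract}

\section{Introduction}

In a mean field game (MFG), an agent optimizes against a population that she regards as fixed. In mean field control (MFC), the population moves with her. Motivated by the tragedy of the commons, Dayan{\i}kl{\i} and Lauri\`ere~\cite{DL} proposed two scalar linear quadratic models that lie in between. In the \textit{mixed individual} model every agent is partly cooperative. In the \textit{mixed population} model a cooperative group interacts with a non-cooperative one.

Our main subject is their existence and uniqueness theorem for the first model~\cite[Theorem 4.3]{DL}. It assumes that $b_\mu A_t+c_\mu\ge0$ on $[0,T]$, where $A$ solves the Riccati equation~\eqref{eq:A} below. Its proof derives a forward-backward stochastic differential equation (FBSDE) from the McKean-Vlasov maximum principle, reduces it by an affine ansatz to forward-backward ordinary differential equations (FBODEs), and appeals to solvability results for two Riccati equations. Later work on mixed models also goes through forward-backward systems. It gives existence and uniqueness for short horizons~\cite{DL2,CDS}, or an equilibrium provided that an ODE system is solvable~\cite{CLSY}.

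The shortest earlier arguments that we know concern the two extreme cases. For scalar MFGs, Bensoussan, Sung, Yam and Yung~\cite{BSYY} and Carmona, Delarue and Lachapelle~\cite{CDL} apply the maximum principle, take expectations, solve a two-point boundary value problem for the means, and then return to the stochastic problem. Under convexity assumptions this works on any horizon, and it could be adapted to the mixed model. For MFC, Yong~\cite{Yong} decouples the optimality system with two Riccati equations.

Here we work directly from the definition of equilibrium. The consistent control-state pairs form an affine space, and an equilibrium is a point of it that is orthogonal to all individual deviations. These deviations are not parallel to the affine space, but they differ from its directions only by an exponential factor on the means. We move that factor into the inner product. The equilibrium is then the point of least norm, so existence and uniqueness among all square integrable controls come together. The only tools are variation of constants and the Riesz representation theorem.

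The ingredients have precedents. The closest is~\cite{CDL}, where a rescaling of the mean adjoint variable turns the boundary value problem for the means into that of a control problem; see also~\cite[Section 3.5]{CD}. What we add is to rescale the deviations themselves, so that no adjoint variable is needed. The separation of means from centered parts and the Hilbert space view of linear quadratic control are standard; see e.g.~\cite{Yong}. The description of mean field equilibria as minimizers goes back to Lasry and Lions~\cite{LL}, and appears in a linear quadratic setting in~\cite{Graber}.

For the mixed population model, \cite[Theorem 4.7]{DL} asserts existence under a matrix inequality. We do not prove that statement as printed, because it is false (Proposition~\ref{prop:counter}). We prove it with the inequality corrected, and add uniqueness. For this we use the Lyapunov function of Freiling, Jank and Sarychev~\cite{FJS,Freiling}, which underlies the criterion quoted in~\cite{DL}.

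Section~\ref{sec:models} recalls the two mean field models. Section~\ref{sec:main} contains the results and their proofs. The proof of the main result, Theorem~\ref{thm:mi}, depends on nothing that follows it.

\section{Mean field version}
\label{sec:models}

Fix $T>0$ and a filtered probability space satisfying the usual conditions. Brownian motions are taken with respect to this filtration. Initial states are $\mathcal F_0$-measurable and square integrable. The latter is implicit in~\cite{DL}, where all costs would otherwise be infinite. The controls form the Hilbert space $\bbA$ of real progressively measurable processes with $\|\alpha\|^2=\EE\int_0^T\alpha_t^2dt<\infty$, identified when they agree almost everywhere. For a process $U$ we write
\[
\bar U_t=\EE[U_t],\qquad \tilde U_t=U_t-\bar U_t .
\]
Each state equation below has a unique solution, obtained by variation of constants for its mean and its centered part.

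\subsection{Mixed individual}

Let $b_\alpha,b_X,b_\mu,\sigma\in\RR$, and let
\begin{equation}
\label{eq:standing}
c_\alpha>0,\qquad c_X,c_\mu,c_T\ge0,\qquad \lambda\in[0,1].
\end{equation}
This covers all the coefficients allowed in~\cite{DL}. Given a mean field $m\in C([0,T];\RR)$, an agent using $\alpha\in\bbA$ has the state
\begin{equation}
\label{eq:state}
\begin{aligned}
dX_t={}&\big(b_\alpha\alpha_t+b_XX_t\\
&+b_\mu(\lambda m_t+(1-\lambda)\bar X_t)\big)dt+\sigma dW_t,
\end{aligned}
\end{equation}
with $X_0$ given. Her cost is
\begin{align*}
J(\alpha;m)=\frac12\EE\Big[&\int_0^T\big(c_\alpha\alpha_t^2+c_XX_t^2+\lambda c_\mu m_t^2\\
&+(1-\lambda)c_\mu\bar X_t^2\big)dt+c_TX_T^2\Big].
\end{align*}
Thus $\lambda=1$ is an MFG and $\lambda=0$ is an MFC problem.

\begin{definition}[Mixed Individual MFNE]
A pair $(\alpha,m)$ is a mixed individual mean field Nash equilibrium (MI-MFNE) if:
\begin{itemize}
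\item[i.] $\alpha$ minimizes $J(\cdot\,;m)$ over $\bbA$;
\item[ii.] the corresponding state satisfies $\bar X=m$.
\end{itemize}
\end{definition}

\subsection{Mixed population}

The non-cooperative and cooperative groups have proportions $p\in[0,1]$ and $q=1-p$. Each group $i\in\{\NC,\CO\}$ has its own coefficients, with the cost coefficients signed as in~\eqref{eq:standing}. Given a mean field $n\in C([0,T];\RR)$ for the non-cooperative group, put $m_t=pn_t+q\bar X^\CO_t$. The states and costs are
\[
dX^i_t=\big(b^i_\alpha\alpha^i_t+b^i_XX^i_t+b^i_\mu m_t\big)dt+\sigma^idW^i_t,
\]
\begin{align*}
J^i=\frac12\EE\Big[&\int_0^T\big(c^i_\alpha(\alpha^i_t)^2+c^i_X(X^i_t)^2+c^i_\mu m_t^2\big)dt\\
&+c^i_T(X^i_T)^2\Big].
\end{align*}

\begin{definition}[Mixed Population MFE]
A triple $(\alpha^\NC,\alpha^\CO,n)$ is a mixed population mean field equilibrium (MP-MFE) if:
\begin{itemize}
\item[i.] $\alpha^\NC$ minimizes $J^\NC$ over $\bbA$, with $n$ and $\bar X^\CO$ fixed;
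\item[ii.] $\bar X^\NC=n$;
\item[iii.] $\alpha^\CO$ minimizes $J^\CO$ over $\bbA$, with only $n$ fixed.
\end{itemize}
\end{definition}

\section{Main results}
\label{sec:main}

\subsection{Mixed individual}

\begin{theorem}[Existence \& Uniqueness]
\label{thm:mi}
Under~\eqref{eq:standing}, for every $T>0$ and every square integrable $X_0$, there is exactly one MI-MFNE.
\end{theorem}

\begin{proof}
For control-state pairs $u=(\alpha,X)$ and $v=(h,\xi)$, set
\begin{align*}
Q(u,v)=\EE\Big[&\int_0^T\big(c_\alpha\alpha_th_t+c_XX_t\xi_t\\
&+(1-\lambda)c_\mu\bar X_t\bar\xi_t\big)dt+c_TX_T\xi_T\Big].
\end{align*}
For $\theta\in\RR$, let $V_\theta$ be the vector space of pairs $(h,\xi)$ with $h\in\bbA$ and
\begin{equation}
\label{eq:var}
\dot\xi_t=b_\alpha h_t+b_X\xi_t+\theta b_\mu\bar\xi_t,\qquad\xi_0=0.
\end{equation}

\textit{Step 1: equilibrium is orthogonality.}
Condition ii says that $u=(\alpha,X)$ solves~\eqref{eq:state} with $m=\bar X$. These pairs form the affine space $u^0+V_1$, where $u^0$ is the one with zero control. Take such a $u$ and freeze $m=\bar X$. The pairs available to the agent are then $u+v$ with $v\in V_{1-\lambda}$, and moving to $u+v$ changes her cost by $Q(u,v)+\frac12Q(v,v)$. Since $Q(v,v)\ge0$ and $v$ can be multiplied by any real number, condition i is equivalent to
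\begin{equation}
\label{eq:orth}
Q(u,v)=0\qquad\text{for all }v\in V_{1-\lambda}.
\end{equation}

\textit{Step 2: rescale the means.}
Put $w_t=e^{-\lambda b_\mu t}$ and
\[
(DU)_t=\tilde U_t+w_t\bar U_t,
\]
and let $D$ act on both entries of a pair. The centered part of~\eqref{eq:var} does not involve $\theta$. Its mean is
\[
\dot{\bar\xi}_t=b_\alpha\bar h_t+(b_X+\theta b_\mu)\bar\xi_t .
\]
Multiplying $(\bar h,\bar\xi)$ by $w$ turns $\theta$ into $\theta-\lambda$ in this equation, and dividing by $w$ reverses the change. Hence $DV_1=V_{1-\lambda}$. With $\langle u,v\rangle:=Q(u,Dv)$, the equilibria are therefore exactly the points $u\in u^0+V_1$ such that
\begin{equation}
\label{eq:proj}
\langle u,v\rangle=0\qquad\text{for all }v\in V_1.
\end{equation}

\textit{Step 3: project.}
The mean of $DU$ is $w\bar U$, and
\[
\EE[U'_t(DU)_t]=\EE[\tilde U'_t\tilde U_t]+w_t\bar U'_t\bar U_t .
\]
So each of the four terms of $\langle\cdot,\cdot\rangle$ is a symmetric nonnegative form. For $v=(h,\xi)\in V_1$ and a constant $K$,
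\[
c_\alpha e^{-|b_\mu|T}\|h\|^2\le\langle v,v\rangle\le K\|h\|^2 .
\]
The lower bound comes from the control term, and the upper bound from variation of constants in~\eqref{eq:var}. Thus $(V_1,\langle\cdot,\cdot\rangle)$ is a Hilbert space, isomorphic to $\bbA$. The functional $\langle u^0,\cdot\rangle$ is bounded on it by the Cauchy-Schwarz inequality. By the Riesz representation theorem, exactly one $v^0\in V_1$ satisfies $\langle v^0,v\rangle=\langle u^0,v\rangle$ for all $v\in V_1$. Hence $u^0-v^0$ is the one and only solution of~\eqref{eq:proj} in $u^0+V_1$.
\end{proof}

By~\eqref{eq:proj}, the equilibrium minimizes $\langle u,u\rangle$ over the consistent pairs. It is thus the choice of a planner who replaces $c_\mu$ by $(1-\lambda)c_\mu$ and discounts the cost of the means, but not that of the variances, at the rate $\lambda b_\mu$.

The proof also applies to the interaction cost $\frac12c_\mu(\lambda m_t+(1-\lambda)\bar X_t)^2$ used in~\cite{CDS}. In Step 1, the linear part of the change in cost is still $Q(u,v)$ and the quadratic part is still nonnegative. With controls in $\bbA$, that variant therefore has the same unique equilibrium for every $T$.

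Riccati equations are needed only if one wants a feedback formula. With $k=b_\alpha^2/c_\alpha$ and $A_T=P_T=c_T$, consider
\begin{align}
&\dot A_t-kA_t^2+2b_XA_t+c_X=0,\label{eq:A}\\
&\dot P_t-kP_t^2+(2b_X+(2-\lambda)b_\mu)P_t\nonumber\\
&\hspace{25mm}+c_X+(1-\lambda)c_\mu=0.\label{eq:P}
\end{align}
Backward in time, each solution stays between $0$ and the solution of the linear equation obtained by setting $k=0$. So both exist on $[0,T]$.

\begin{proposition}[Feedback form of the MI-MFNE]
In the setting of Theorem~\ref{thm:mi}, the equilibrium control is
\[
\alpha_t=-\frac{b_\alpha}{c_\alpha}Y_t,\qquad Y_t=A_t\tilde X_t+P_t\bar X_t .
\]
\end{proposition}

\begin{proof}
Let $X$ solve the linear equation~\eqref{eq:state} with this feedback and $m=\bar X$, and let $u=(\alpha,X)$. Then $Y_T=c_TX_T$, and~\eqref{eq:A}--\eqref{eq:P} give
\begin{align*}
dY_t={}&-\big(b_XY_t+c_XX_t\\
&+(1-\lambda)(b_\mu\bar Y_t+c_\mu\bar X_t)\big)dt+\sigma A_tdW_t .
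\end{align*}
For $v=(h,\xi)\in V_{1-\lambda}$, the product rule for $Y_t\xi_t$ yields $Q(u,v)=\EE\int_0^T(c_\alpha\alpha_t+b_\alpha Y_t)h_tdt=0$. This is~\eqref{eq:orth}.
\end{proof}

In the notation of~\cite{DL}, $B=P-A$ and $C=0$. Subtracting~\eqref{eq:A} from~\eqref{eq:P} shows that the term $b_\mu(1-\lambda)A_t$ in~\cite[Eq.~(7)]{DL} should be $b_\mu(2-\lambda)A_t$.

\subsection{Mixed population}

We order coordinates as $(\NC,\CO)$, put $G=\diag(c_T^i)$, and keep the matrices of~\cite{DL}:
\begin{align*}
M_1&=\diag(b_X^i),&M_2&=-\diag\big((b_\alpha^i)^2/c_\alpha^i\big),\\
M_3&=\begin{bmatrix}pb_\mu^\NC&qb_\mu^\NC\\pb_\mu^\CO&qb_\mu^\CO\end{bmatrix},&M_4&=-\diag(c_X^i),\\
M_5&=2qc_\mu^\CO\begin{bmatrix}0&0\\p&q\end{bmatrix},&M_6&=\diag(0,qb_\mu^\CO).
\end{align*}

\begin{proposition}[FBODE characterization]
\label{prop:mp}
The MP-MFEs are in bijection with the solutions of
\begin{equation}
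\label{eq:fbode}
\begin{aligned}
\dot x_t&=(M_1+M_3)x_t+M_2y_t,\\
\dot y_t&=(M_4-\tfrac12M_5)x_t-(M_1+M_6)y_t
\end{aligned}
\end{equation}
such that $x_0=(\bar X_0^\NC,\bar X_0^\CO)$ and $y_T=Gx_T$.
\end{proposition}

\begin{proof}
Each $J^i$ is the sum of a functional of $\tilde\alpha^i$ and a functional of $\bar\alpha^i$, and these two arguments can be chosen independently. The first functional involves no mean field. It is quadratic, continuous and strongly convex on the closed subspace of centered controls, so it has exactly one minimizer.

The second functional is convex and quadratic. Impose condition ii and put $x=(\bar X^\NC,\bar X^\CO)$. Let $\theta=0$ for $i=\NC$ and $\theta=q$ for $i=\CO$. With $n$ frozen, a change $h\in L^2(0,T)$ in $\bar\alpha^i$ changes $x^i$ by $\xi$ and $m$ by $\theta\xi$, where
\[
\dot\xi=b^i_\alpha h+(b_X^i+\theta b_\mu^i)\xi,\qquad\xi_0=0.
\]
The derivative of the cost in this direction is
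\[
\int_0^T\big(c^i_\alpha\bar\alpha^ih+(c_X^ix^i+\theta c_\mu^im)\xi\big)dt+c_T^ix_T^i\xi_T .
\]
Define $y^i$ by $y^i_T=c_T^ix_T^i$ and
\[
-\dot y^i=(b_X^i+\theta b_\mu^i)y^i+c_X^ix^i+\theta c_\mu^im,
\]
which is the second line of~\eqref{eq:fbode}. After integration by parts, the derivative is $\int_0^T(c_\alpha^i\bar\alpha^i+b_\alpha^iy^i)h\,dt$. So $\bar\alpha^i$ is optimal if and only if $\bar\alpha^i=-b_\alpha^iy^i/c_\alpha^i$, and the mean dynamics then become the first line of~\eqref{eq:fbode}. Conversely, given a solution $(x,y)$, this formula for $\bar\alpha^i$, the centered minimizers and $n=x^\NC$ define an equilibrium with means $x$.
\end{proof}

From now on, $A_t=\diag(A^i_t)$, where $A^i$ solves~\eqref{eq:A} with the coefficients of group $i$. In the variables $x$ and $z=y-Ax$, the terminal condition is $z_T=0$, and~\eqref{eq:fbode} reads
\[
\dot x=M_{11}x+M_2z,\qquad\dot z=M_{21}x+M_{22}z,
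\]
where $M_{11}=M_2A+M_1+M_3$ and
\begin{equation}
\label{eq:blocks}
\begin{aligned}
M_{21}&=-AM_3-\tfrac12M_5-M_6A,\\
M_{22}&=-AM_2-M_1-M_6 .
\end{aligned}
\end{equation}
We write $*$ for the conjugate transpose.

\begin{assumption}
\label{ass:mp}
There are $E,F\in\mathbb C^{2\times2}$ with $E=E^*>0$ such that $L+L^*\le0$ on $[0,T]$, where
{\small
\[
L=\begin{bmatrix}EM_{11}+FM_{21}&EM_2+M_{11}^\top F+FM_{22}\\0&M_2F\end{bmatrix}.
\]}
\end{assumption}

This is~\cite[Assumption 4.6]{DL}, except that the blocks printed there are
\begin{equation}
\label{eq:printed}
\begin{aligned}
M_{21}&=-AM_3+M_5,\\
M_{22}&=-AM_2-M_1+M_6 .
\end{aligned}
\end{equation}

\begin{theorem}[Existence \& Uniqueness]
\label{thm:mp}
If Assumption~\ref{ass:mp} holds with the blocks~\eqref{eq:blocks}, there is exactly one MP-MFE.
\end{theorem}

\begin{proof}
Solving~\eqref{eq:fbode} backward from $(x_T,Gx_T)$ defines a linear map $S:x_T\mapsto x_0$ of $\RR^2$. By Proposition~\ref{prop:mp}, it suffices to show that $S$ is injective, and hence bijective. Along such a solution, put $\zeta=(x,z)$ and, following~\cite{FJS},
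\[
\Lambda=x^*Ex+2\,{\rm Re}(x^*Fz).
\]
Differentiation gives $\dot\Lambda=\zeta^*(L+L^*)\zeta\le0$. If $x_0=0$, then $x_T^*Ex_T=\Lambda_T\le\Lambda_0=0$, so $x_T=0$.
\end{proof}

\begin{proposition}[Failure of the printed condition]
\label{prop:counter}
There are data, with positive cost coefficients and nonzero drift coefficients, for which Assumption~\ref{ass:mp} holds with the blocks~\eqref{eq:printed} and no MP-MFE exists.
\end{proposition}

\begin{proof}
In this proof, subscripts $1,2$ denote coordinates. Take $p=\frac12$, $b^i_\alpha=c^i_\alpha=\sigma^i=1$, $c_\mu^i=4$, $c_X^i=c_T^i=\varepsilon$, and
\[
(b_X^\NC,b_X^\CO)=(-1,-2),\quad(b_\mu^\NC,b_\mu^\CO)=(-112,10).
\]

\textit{Step 1: the printed condition holds for small $\varepsilon>0$ and all $T$.}
Choose
\[
E=\begin{bmatrix}53&53\\53&58\end{bmatrix}>0,\qquad F=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
\]
At $A=0$, the blocks~\eqref{eq:printed} give
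\[
L=\begin{bmatrix}-2754&-2807&-104&-93\\-2727&-2790&-105&-94\\0&0&-1&-1\\0&0&-1&-2\end{bmatrix}.
\]
With $a=x_1+x_2$ and $r=52a+z_1+z_2$, we have
\begin{align*}
-\zeta^\top L\zeta={}&(r^2+rx_2+x_2^2)+(9x_2^2-26x_2a+19a^2)\\
&+(z_2^2-11z_2a+31a^2).
\end{align*}
All three binary forms are positive definite, so $L+L^\top<0$ at $A=0$. Since $b_X^i\le-1$, equation~\eqref{eq:A} gives $0\le A^i_t\le\varepsilon$ for every horizon. As $L$ is affine in $A$ and depends on $\varepsilon$ only through $A$, the inequality persists for small $\varepsilon$, uniformly in $t$ and $T$.

\textit{Step 2: $S$ is singular for some $T$.}
System~\eqref{eq:fbode} is
\begin{align*}
\dot x_1&=-57x_1-56x_2-y_1,\\
\dot x_2&=5x_1+3x_2-y_2,\\
\dot y_1&=y_1-\varepsilon x_1,\\
\dot y_2&=-3y_2-x_1-x_2-\varepsilon x_2 .
\end{align*}
Solve it forward from $x(0)=0$, and let $\Delta_\varepsilon(T)$ be the determinant of the map $y(0)\mapsto y(T)-\varepsilon x(T)$. It is continuous in $(\varepsilon,T)$, and $\Delta_\varepsilon(0)=1$.

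For $\varepsilon=0$ the map is triangular, and $\Delta_0(T)=e^T\phi(T)$, where $\phi$ is the component $y_2$ of the solution with $y(0)=(0,1)$. For this solution $y_1=0$, and the Laplace transforms satisfy
\[
\hat x_1+\hat x_2=-\frac{s+1}{N(s)}\hat\phi,\qquad N(s)=s^2+54s+109 .
\]
Hence $\hat\phi=N/\chi$, where $\chi(s)=(s+3)N(s)-(s+1)$. This monic cubic has $\chi(-3)=2$, $\chi(-\frac52)=-\frac{67}8$ and $\chi(-2)=6$. So it has three simple real roots, and the largest, $\rho$, lies in $(-\frac52,-2)$. Moreover, $\chi'(\rho)>0$ and $N(\rho)=(\rho+1)/(\rho+3)<0$. By partial fractions,
\[
\lim_{T\to\infty}e^{-\rho T}\phi(T)=N(\rho)/\chi'(\rho)<0 .
\]

Fix $T_1$ with $\Delta_0(T_1)<0$. Then fix $\varepsilon>0$ so small that Step 1 applies and $\Delta_\varepsilon(T_1)<0$. There is $T\in(0,T_1)$ with $\Delta_\varepsilon(T)=0$. For this horizon, \eqref{eq:fbode} has a nonzero solution with $x(0)=0$ and $y(T)=Gx(T)$. The map $S$ from the proof of Theorem~\ref{thm:mp} is thus not injective, and so not surjective. By Proposition~\ref{prop:mp}, there is no MP-MFE when the vector of initial means lies outside its range.
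\end{proof}

\section{Conclusion \& Future Work}

In the scalar linear quadratic mixed individual model, with positive control cost and nonnegative state costs, the equilibrium is an orthogonal projection for a weighted inner product. It therefore exists and is unique on every horizon. The mixed population model can have no equilibrium, and it has exactly one under the corrected matrix inequality.

Two questions remain. Step 2 of the main proof uses that the weight commutes with the other coefficients, and it would be useful to know which matrix-valued couplings admit a similar weight. It would also be useful to describe the mixed population coefficients for which an equilibrium exists on every horizon.

\end{document}
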